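# Two Moments per Layer: Heavy-tailed Projections for the Compressive Multi-layer Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabán and Thummanusarn bounded the distortion of a two-layer network under any random projection whose i.i.d. symmetric entries have four moments. We ask how many moments a deeper network needs if the target dimension is not to grow with the input dimension $d$. We consider bias-free networks with $L$ hidden layers of any widths, a smooth odd sigmoidal activation such as tanh, and spectral norms at most one, acting on back-projected inputs from the unit ball. Suppose the entries are symmetric, with finite fourth moment and finite Fisher information, and fix the accuracy and a small enough failure probability. We show that a bounded target dimension suffices if and only if the entries have tails $O(u^{-2L-2})$. For a smaller tail index $p$, the required dimension is $d^{\alpha+o(1)}$, where $\alpha=\frac{2L+2-p}{(2L+2)(p-1)}$. The lower bounds do not use the Fisher information. Neither does a companion result: the same tail condition characterises when these networks have dimension-free variance on i.i.d. symmetric inputs with four moments.

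**Keywords:** Random projection · Multi-layer perceptron · Heavy tails · Concentration of measure

## 1 Introduction

For $L\ge0$, let $\mathcal H_L$ consist of the functions on $\mathbb R^d$ of the form

$$h(x)=v^T\sigma\big(W_{L'}\,\sigma(\cdots\sigma(W_1x))\big),\qquad 0\le L'\le L,\quad \|v\|\le1,\quad\|W_l\|\le1. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The widths are arbitrary, and $L'=0$ gives the linear functions. The activation $\sigma$ acts coordinatewise. We assume that it is odd, that $\sigma$ and $\sigma'$ are 1-Lipschitz, and that $|\sigma|\le b$, where $b=\lim_{u\to\infty}\sigma(u)>0$. Both tanh and the centred logistic function qualify.

Let $R=k^{-1/2}(X_{mj})\in\mathbb R^{k\times d}$ be a random projection (RP), where the $X_{mj}$ are independent copies of a variable $X$. As in [4], we assume throughout that **$X$ is symmetric, $EX^2=1$ and $EX^4<\infty$**. Replacing $W_1$ by $W_1R^T$ gives a network that reads the compressed input $Rx$ and returns $h(R^TRx)$. The *required target dimension* $k_L(d,\eta,\delta)$ is the smallest $k$ for which

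$$\Pr\{|h(R^TRx)-h(x)|>\eta\}\le\delta\qquad\text{for all }h\in\mathcal H_L\text{ and }\|x\|\le1. \tag{2}$$

For which laws of $X$ does $k_L$ stay bounded as $d$ grows? Every network in (1) is 1-Lipschitz, and only its first layer meets $R$, so one might expect the answer not to depend on depth. We find that the relevant condition is

$$\sup_{u>0}\ u^{2L+2}\Pr\{|X|>u\}<\infty. \tag{3}$$

For laws with finite Fisher information and small enough $\delta$, Theorem 8 shows that (3) is necessary and sufficient. It also gives the exact growth exponent of $k_L$ for heavier power-law tails.

Constants $C$ may change between occurrences. They depend only on $L$, $\sigma$, the law of $X$, and the exponent $p$ where one appears. Further dependence is shown by subscripts.

## 2 Previous work

The distortion in (2) was studied for Gaussian RPs and one hidden layer in [6]. Kabán and Thummanusarn corrected that analysis and removed its dependence on the number of hidden units. In our notation, their estimate is the following.

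**Theorem 1 ([4]).** *Let $\kappa_+=\max\{0,EX^4-3\}$. For a network with one hidden layer and a 1-Lipschitz activation,*

$$E|h(R^TRx)-h(x)|\le\sqrt{(2+\kappa_+)/k}\;\|v\|\,\|W_1\|_{Fro}\,\|x\|.$$

The proof bounds $\|W_1(R^TRx-x)\|$, so it extends to every depth in (1), still with four moments. However, $\|W_1\|_{Fro}^2$ can equal $d$ in our class, and then it gives only $k_L=O(d)$. Kabán and Reeve [3] later developed compressive distortion into a general PAC framework. The width-independent compression of [9] reduces the hidden layers at a fixed input dimension, which is a different problem.

Two other works are close to ours. Vardi, Shamir and Srebro [8] showed that spectral norms can replace Frobenius norms in sample complexity bounds for certain analytic activations. Their lower bounds use the fact that an entrywise nonlinearity can greatly increase a spectral norm, and we borrow this idea below. Feng [2] showed that a 1-Lipschitz function of $d$ independent Pareto variables of index $p>2$ has worst-case variance $\Theta(d^{2/p})$. Thus the Lipschitz property alone gives no dimension-free variance bound, whatever the index. We know of no earlier moment threshold for RPs that depends on depth.

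### 2.1 Four moments are not enough

We first build a block that turns a single large input, whichever input it is, into a large output.

Fix $\eta>0$. Choose $s_0>0$ with $\sigma\ge0.9b$ on $[s_0,\infty)$, and put $B=2(s_0+\eta)$. For $n=4^q$, $q\ge1$, define

$$U_{iH}=\frac{1-4\cdot\mathbf 1(i\in H)}{\sqrt{3n}},\qquad \phi_n(y)=\frac1{\sqrt n}\sum_i\sigma\big((Uy)_i\big),$$

where $i$ ranges over the $n$ points of $\mathbb F_4^q$ and $H$ over its $(n-1)/3$ linear hyperplanes. A uniform point lies in a given hyperplane with probability $1/4$, and in two given distinct ones with probability $1/16$. Hence $U$ has orthonormal columns.

Suppose at most $n/20$ entries of $Uy$ exceed $\eta$ in absolute value. Then, for every $H$,

$$|u|\ge B\sqrt n\quad\Longrightarrow\quad|\phi_n(y+ue_H)|\ge b\sqrt n/4. \tag{4}$$

Indeed, for $u>0$ at least $3n/4-n/20=0.7n$ units have pre-activation at least $s_0$. Their outputs are at least $0.9b$, and the other outputs are at least $-b$. The sum is therefore at least $0.33bn$. The case $u<0$ follows by oddness.

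Stacking these blocks gives a necessary condition on $k$.

**Theorem 2.** *Let $L\ge1$, $\beta=\Pr\{|X|\ge1/2\}$ and $\delta_0=\beta^2/(42L)$. If (2) holds for some $\eta>0$ and $\delta\le\delta_0$, then*

$$kd\,\Pr\big\{|X|>C_\eta\,k\,d^{1/(2L+2)}\big\}\le C_\eta. \tag{5}$$

*Proof.* Let $K\ge4$ be a power of 4 with $b\sqrt K/4\ge B$, and put $C_1=K^{L(L+1)/2}$. For $d\le C_1$, (5) follows from Chebyshev's inequality. Otherwise let $N\ge1$ be the largest power of 4 with $C_1N^{L+1}<d$, and set $n_l=K^{L+1-l}N$ for $1\le l\le L+1$.

Form a tree of blocks with root $\phi_{n_L}$. For $l\ge2$, each input of a block $\phi_{n_l}$ is the output of its own block $\phi_{n_{l-1}}$. The leaves are distinct input coordinates. Let $h$ be $N^{-1/2}$ times the sum of $N$ such trees with disjoint leaves. The weight matrices are products of block-diagonal contractions and the output vector has norm one, so $h\in\mathcal H_L$. The number $d_0$ of leaves satisfies $d/C_\eta\le N^{L+1}\le d_0<d$. We leave coordinate $d$ unused.

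Take $x=e_d$. Then $h(x)=0$, and $\xi=R^TRx$ has coordinates $\xi_j=k^{-1}\sum_mX_{mj}X_{md}$. For a leaf $j$, let $G_j$ be the event that the following both hold at $\xi$:

- In each block on the path from $j$ to its root, at most a fraction $1/20$ of the pre-activations exceed $\eta$ in absolute value, when that block's input from the path is set to zero.
- The other $N-1$ trees together contribute at most $\eta$ to $h$ in absolute value.

Each quantity tested here is computed by a network in $\mathcal H_L$ that ignores coordinates $j$ and $d$, and so vanishes at $x$. Thus $G_j$ is independent of column $j$ of $R$. By (2) and Markov's inequality, $\Pr(G_j^c)\le(20L+1)\delta_0\le\beta/2$.

Put $T=B\sqrt{n_1}\le C_\eta d^{1/(2L+2)}$. Since $b\sqrt{n_l}/4\ge B\sqrt{n_{l+1}}$, on $G_j\cap\{|\xi_j|\ge T\}$ we can apply (4) successively along the path. The root outputs at least $B\sqrt N$ in absolute value, so $|h(\xi)|\ge B-\eta>\eta$.

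Let $\pi=\Pr\{|X|>2kT\}$ and $\Lambda=kd_0\pi$. We may assume $\pi>0$. Let $Z$ count the pairs $(m,j)$, with $j$ a leaf, for which

$$G_j\text{ holds},\qquad|X_{md}|\ge1/2,\qquad|X_{mj}|>2kT,\qquad|\xi_j|\ge T.$$

The first three conditions hold together with probability at least $\beta\pi/2$, and do not involve the sign of $X_{mj}$. When they hold, at least one choice of that sign gives the fourth. Hence $EZ\ge\beta\Lambda/4$. The third condition alone gives $EZ^2\le\Lambda+\Lambda^2$. Therefore

$$\delta_0\ge\Pr\{Z>0\}\ge\frac{(EZ)^2}{EZ^2}\ge\frac{\beta^2}{16}\cdot\frac{\Lambda}{1+\Lambda}.$$

This forces $\Lambda<1$, which implies (5). ∎

## 3 A matching guarantee

We now show that this construction has the worst possible exponent. We first bound the response of a network to one large coordinate, then treat independent noise, and finally handle the dependence between $R^T$ and $Rx$. Throughout, $L\ge1$.

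### 3.1 The response to one large coordinate

**Lemma 3.** *Let $h\in\mathcal H_L$, and let $z_i\in\mathcal H_{L-1}$ run over the pre-activations of all its hidden units. For each $\xi$ there are numbers $a_i$ with $\sum_ia_i^2\le L$ such that, for all $\xi'$ and with $\Delta_i=z_i(\xi')-z_i(\xi)$,*

$$|h(\xi')-h(\xi)-\nabla h(\xi)^T(\xi'-\xi)|\le\tfrac12\sum_i|a_i|\Delta_i^2, \tag{6}$$

$$\|\nabla h(\xi')-\nabla h(\xi)\|^2\le4L\sum_ia_i^2\min\{1,\Delta_i^2\}. \tag{7}$$

*Moreover, $\sum_i\Delta_i^2\le L\|\xi'-\xi\|^2$, and $\nabla h$ is $2L$-Lipschitz.*

*Proof.* We may assume that $h$ has exactly $L$ hidden layers. Let $D_l$ and $D'_l$ be the diagonal matrices of activation derivatives in layer $l$ at $\xi$ and $\xi'$. Take the $a_i$ to be the entries of the back-propagated vectors $a^{(L)}=v$ and $a^{(l)}=W_{l+1}^TD_{l+1}a^{(l+1)}$, each of which has norm at most one.

Linearising one layer at a time, from the top, shows that the expression inside the absolute value in (6) equals $\sum_ia_i\psi_i$, where

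$$\psi_i=\sigma(z_i(\xi'))-\sigma(z_i(\xi))-\sigma'(z_i(\xi))\Delta_i,\qquad|\psi_i|\le\min\{\Delta_i^2/2,\,2|\Delta_i|\}.$$

This gives (6). Inequality (7) follows from the identity

$$\nabla h(\xi')-\nabla h(\xi)=\sum_lW_1^TD_1'\cdots W_{l-1}^TD'_{l-1}W_l^T(D_l'-D_l)a^{(l)}.$$

The last two claims follow because the map from the input to each layer's pre-activations is 1-Lipschitz. ∎

For $T\ge0$, define

$$\omega_j(T)=\sup_{|u|\le T}|h(\xi+ue_j)-h(\xi)-u\,\partial_jh(\xi)|,\qquad\Omega_{h,\xi}(T)=\sum_j\omega_j(T)^2.$$

The next lemma is the source of the exponent $2L+2$. Its second part lets us use the tail condition (3) even when $E|X|^{2L+2}$ is infinite.

**Lemma 4.** *For all $h\in\mathcal H_L$ and $\xi\in\mathbb R^d$:*

*(a) $\Omega_{h,\xi}(T)\le C(T^4+T^{2L+2})$.*

*(b) If $L\ge2$, then $\int_1^\infty\Omega_{h,\xi}(T)\,T^{-2L-3}\,dT\le C$.*

*Proof.* For $\xi'=\xi+ue_j$ with $|u|\le T$, the Cauchy–Schwarz inequality gives

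$$\Big(\sum_i|a_i|\Delta_i^2\Big)^2\le\Big(\sum_i\Delta_i^2\Big)\sum_ia_i^2\Delta_i^2\le LT^2\sum_ia_i^2\Delta_i^2.$$

Split $\Delta_i$ into $u\,\partial_jz_i(\xi)$ and a remainder, take the supremum over $u$, and sum over $j$. Since $\|\nabla z_i\|\le1$, (6) yields

$$\Omega_{h,\xi}(T)\le LT^2\sum_ia_i^2\big(T^2+\Omega_{z_i,\xi}(T)\big). \tag{8}$$

Linear functions have $\Omega=0$, so (a) follows by induction. The $a_i$ do not depend on $T$, so (8) also reduces (b) to $L=2$. By (a), we need only consider networks with exactly two hidden layers.

The first-layer units in (6) contribute $O(T^4)$ to $\Omega_{h,\xi}$, which is integrable against $T^{-7}$. For the second layer, write $w_{nj}$ and $c_{in}$ for the entries of $W_1$ and $W_2$. Its vector of pre-activation increments is $y^{(0)}+y^{(1)}+y^{(2)}$, where

$$y^{(0)}=uW_2D_1W_1e_j,\qquad y^{(1)}=W_2\big(\psi_n\mathbf 1(T|w_{nj}|\le1)\big)_n,\qquad y^{(2)}=W_2\big(\psi_n\mathbf 1(T|w_{nj}|>1)\big)_n.$$

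Here $n$ indexes the first layer, and $|\psi_n|\le\min\{T^2w_{nj}^2,\,2T|w_{nj}|\}$. We have $(\sum_i|v_i|y_i^2)^2\le\|y\|^2\sum_iv_i^2y_i^2$. It therefore suffices to prove, for each fixed $i$ and each of the three vectors $y$, that

$$\sum_j\int_1^\infty\sup_{|u|\le T}\big(\|y\|^2y_i^2\big)\,T^{-7}\,dT\le C. \tag{9}$$

For $y^{(0)}$, the suprema sum to at most $T^4$, so (9) holds. For the other two, put $\kappa_j=\sum_nc_{in}^2w_{nj}^2$, so that $\sum_j\kappa_j\le1$. By Cauchy–Schwarz and $\sum_nw_{nj}^2\le1$,

$$\|y^{(1)}\|^2(y_i^{(1)})^2\le T^8\kappa_j\sum_nw_{nj}^4\,\mathbf 1(T|w_{nj}|\le1),$$

$$\|y^{(2)}\|^2(y_i^{(2)})^2\le16\,T^4\sum_nc_{in}^2\,\mathbf 1(T|w_{nj}|>1).$$

The integrals of the right-hand sides against $T^{-7}$ are at most $\kappa_j/2$ and $8\kappa_j$. This proves (9). ∎

### 3.2 Independent noise

For a function $g$ of independent variables, put $\mathcal E(g)=\sum_jE\,\mathrm{Var}_j(g)$, where $\mathrm{Var}_j$ is the variance in the $j$th variable alone. The Efron–Stein inequality [1] states that $\mathrm{Var}(g)\le\mathcal E(g)$.

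Let $Z$ be a random vector whose non-constant coordinates are independent copies of a variable $Y$. For $g(Z)=h(\xi+Z)-c^TZ$, with $\xi$ and $c$ fixed, we have

$$\mathcal E(g)\le8\,EY^2\;E\|\nabla h(\xi+Z)-c\|^2+2\sup_{\xi'}E\,\Omega_{h,\xi'}(2|Y|). \tag{10}$$

To see this, let $Z^{(j)}$ be $Z$ with a non-constant coordinate $Z_j$ replaced by an independent copy $Y_j$. By exchangeability,

$$E\,\mathrm{Var}_j(g)\le E\big[(g(Z^{(j)})-g(Z))^2\,\mathbf 1(|Z_j|\le|Y_j|)\big].$$

On this event the coordinate moves by at most $2|Y_j|$, a bound that is independent of $Z$. Expanding at $\xi+Z$ and summing over $j$ gives (10).

From now on, $r_m=(X_{m1},\dots,X_{md})^T$.

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_k\in[-1,1]$ be constants, let $P$ be a coordinate projection or the identity, and put $\zeta=P\sum_m\lambda_mr_m$. Let $h\in\mathcal H_L$ and $\|x\|\le1$.*

*(a) If (3) holds, then $E(h(x+\zeta)-h(x))^2\le C\sum_m\lambda_m^2$.*

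*(b) If $E|X|^p<\infty$ with $4\le p\le2L+2$, then*

$$E\min\{1,(h(x+\zeta)-h(x))^2\}\le C\sum_m\big(\lambda_m^2+d^{1-p/(2L+2)}|\lambda_m|^p\big).$$

*Proof.* (a) Let $Y=\lambda_mX$ and $\Omega=\Omega_{f,\xi}$, for any $f\in\mathcal H_L$ and any $\xi$. We claim that $E\Omega(2|Y|)\le C\lambda_m^4$. For $L=1$ this is Lemma 4(a). For $L\ge2$, monotonicity of $\Omega$, condition (3) and both parts of Lemma 4 give

$$E\Omega(2|Y|)\le C\,EY^4+\sum_{n\ge0}\Pr\{2|Y|>2^n\}\,\Omega(2^{n+1})\le C\lambda_m^4+C\lambda_m^{2L+2}\int_1^\infty\frac{\Omega(T)}{T^{2L+3}}\,dT\le C\lambda_m^4.$$

Apply the Efron–Stein inequality to all entries, using (10) with $c=0$ in each row. We obtain $\mathrm{Var}\,f(\xi+\zeta)\le V:=C\sum_m\lambda_m^2$ for all $f\in\mathcal H_L$ and all $\xi$.

Since $f$ is odd and $\zeta$ is symmetric, $Ef(\zeta)=0=f(0)$. Hence

$$Ef(x+\zeta)-f(x)=\int_0^1E\,x^T\big(\nabla f(sx+\zeta)-\nabla f(sx)\big)\,ds.$$

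Let $F_l$ be the supremum of $E(f(x+\zeta)-f(x))^2$ over $f\in\mathcal H_l$ and $\|x\|\le1$. Then $F_0\le V$, and (7) at the points $sx$ gives $F_l\le V+4L^2F_{l-1}$. Thus $F_L\le CV$.

(b) Put $\tau=d^{1/(2L+2)}$, and replace $\lambda_mX_{mj}$ by zero whenever its absolute value exceeds $\tau$. This preserves symmetry, and changes $\zeta$ with probability at most $Cd\tau^{-p}\sum_m|\lambda_m|^p$. For a truncated entry $Y$, Lemma 4(a) gives

$$E\Omega(2|Y|)\le C(\lambda_m^4+\tau^{2L+2-p}|\lambda_m|^p).$$

Since $\tau^{2L+2-p}=d\tau^{-p}=d^{1-p/(2L+2)}$, the argument of (a) completes the proof. ∎

### 3.3 Conditioning on a measurement

In $R^TRx$, the coefficient of $r_m$ is $r_m^Tx/k$, which depends on $r_m$. We will condition on these coefficients, and this is where we need some regularity of the law of $X$.

The Fisher information of a density $q$ is $I(q)=4\int((\sqrt q)')^2$ if $\sqrt q$ is locally absolutely continuous, and is infinite otherwise. When it is finite, Cauchy–Schwarz gives

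$$\sup q\le\sqrt{I(q)},\qquad\int\big(\sqrt{q(s-a)}-\sqrt{q(s)}\big)^2ds\le a^2I(q)/4. \tag{11}$$

Stam's inequality [7] states that $1/I(Y+Y')\ge1/I(Y)+1/I(Y')$ for independent variables. In particular, if the $Y_j$ are independent and $I(Y_j)\le I_0$, then

$$I\Big(\sum_jw_jY_j\Big)\le I_0/\|w\|^2. \tag{12}$$

**Lemma 6.** *Let $Y_1,\dots,Y_M$ be independent with $I(Y_j)\le I_0$, and suppose $|w_1|=\max_j|w_j|>0$. Let $q$ be the density of $w^TY$, and let $g$ be a square-integrable function of $Y_2,\dots,Y_M$. For every $s$ with $q(s)>0$,*

$$E\big[(g-Eg)^2\,\big|\,w^TY=s\big]\le\frac{120\sqrt{I_0}}{\|w\|\,q(s)}\;\mathcal E(g).$$

Here the conditional law is defined for each such $s$ by Bayes' formula, using the continuous density of $w_1Y_1$.

*Proof.* Rescale so that $\|w\|=1$. Put $E_j=E\,\mathrm{Var}_j(g)$, so that $E_1=0$. Order the indices by increasing $E_j/w_j^2$, with index 1 first and the indices with $w_j=0$ last. Let $J_0$ contain all indices. For $n\ge1$, let $J_n$ be the shortest initial segment with $\|w_{J_n}\|^2\ge2^{-n}$.

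If $n\ge1$ and $J_n\ne\{1\}$, then every $w_j^2$ is less than $2^{-n}$, so $\|w_{J_n}\|^2\le2^{1-n}$. By the ordering, in all cases

$$\sum_{j\in J_n}E_j\le2^{1-n}\mathcal E(g).$$

Let $g_n$ be $g$ averaged over the variables in $J_n$. Then $g_0=Eg$, and $g_n=g$ for large $n$. By the Efron–Stein inequality, $H_n=g_{n+1}-g_n$ satisfies

$$EH_n^2\le E(g-g_n)^2\le2^{1-n}\mathcal E(g).$$

The function $H_n$ does not involve the variables in $J_{n+1}$. By (11) and (12), their weighted sum has a density $\bar q$ bounded by $\sqrt{I_0}\,2^{(n+1)/2}$. Consequently,

$$q(s)\,E[H_n^2\mid w^TY=s]=E\Big[H_n^2\;\bar q\Big(s-\sum_{j\notin J_{n+1}}w_jY_j\Big)\Big]\le2^{(3-n)/2}\sqrt{I_0}\,\mathcal E(g).$$

Take square roots and sum over $n\ge0$, noting that $2^{3/2}(1-2^{-1/4})^{-2}<120$. ∎

### 3.4 Distortion bound

**Theorem 7.** *Suppose $X$ has finite Fisher information. Take either*

- *$\varepsilon^2=k^{-1}$, if (3) holds; or*
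- *$\varepsilon^2=k^{-1}+d^{1-p/(2L+2)}k^{1-p}$, if $E|X|^p<\infty$ with $4\le p\le2L+2$.*

*For every $\delta\in(0,1)$ there is $C_\delta$ such that, for all $k\ge C_\delta$, $d\ge1$, $h\in\mathcal H_L$, $\|x\|\le1$ and $\eta\in(0,1]$,*

$$\Pr\{|h(R^TRx)-h(x)|>\eta\}\le\delta/2+C_\delta\,\varepsilon^2/\eta^2.$$

The proof first shows that $Rx$ carries almost no information about the large entries of $R$. It then resamples the small entries one row at a time, in the manner of Lindeberg, until Lemma 5 applies.

*Proof.* Assume $x\ne0$, put $w=x/\|x\|$, and relabel the coordinates so that $|w_1|$ is largest. Let $t_m=w^Tr_m$ and $\lambda_m=\|x\|t_m/k$. Then $R^TRx=\sum_m\lambda_mr_m$ and $E\lambda_mr_m=x/k$. We will use the following consequence of Khintchine's inequality, valid for independent symmetric $Y_j$ and $p\ge2$:

$$E\Big|\sum_jc_jY_j\Big|^p\le C\|c\|^p\max_jE|Y_j|^p. \tag{13}$$

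*Step 1: marking the large entries.* Let $\theta=k^{2/3}$ and $\chi(u)=\min\{1,(2-2|u|/\theta)_+\}$. Mark each entry $X_{mj}$ with $j\ge2$ independently, with probability $1-\chi(X_{mj})^2$. Marked entries exceed $\theta/2$ in absolute value, so

$$E\big[(1+X_{mj}^2)\,\mathbf 1(X_{mj}\text{ is marked})\big]\le Ck^{-4/3}. \tag{14}$$

Outside column 1, unmarked entries have a common symmetric law $\mu_0$ on $[-\theta,\theta]$, whose density is proportional to $\chi^2$ times that of $X$. For $k\ge C$, its absolute moments are at most twice those of $X$. Also $I(\mu_0)\le C$, because $0\le\chi\le1$ and $|\chi'|\le2/\theta$.

Let $\mathcal B$ record the positions and values of the marked entries. Given $\mathcal B$, the remaining entries are independent. We use the following notation:

- $A_m\ni1$ is the set of unmarked positions in row $m$.
- $q_m$ is the density of $t_m$ given $\mathcal B$, and $q_0$ is this density for a row without marks.
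- $(r_m')$ is a copy of $(r_m)$ with the same marked entries and freshly sampled unmarked ones. Unconditionally, it has the same law as $(r_m)$.

Let $G$ be the event that

$$\min_m\|w_{A_m}\|^2\ge\tfrac12,\qquad\max_m|t_m|\le k^{1/3},\qquad\frac1k\sum_m\frac{|t_m|}{\sqrt{q_m(t_m)}}\le\frac{C_0}{\delta},\qquad\prod_mq_m(t_m)\le4\prod_mq_0(t_m). \tag{15}$$

The first two conditions fail with probability at most $Ck^{-1/3}$, by (14), (13) and Markov's inequality. The average in the third has expectation

$$E\int|s|\sqrt{q_1(s)}\,ds\le\Big(\int\frac{s^2\,ds}{1+s^4}\Big)^{1/2}(1+Et_1^4)^{1/2}\le C.$$

So, for a suitable constant $C_0$, that condition fails with probability at most $\delta/4$.

For the fourth, let $q$ be the conditional density of $\sum_{j\in A_m}w_jX_{mj}$. Then $q_m=q(\cdot-a)$, where $a=\sum_{j\notin A_m}w_jX_{mj}$. Also $q_0$ is the average of $q(\cdot-a')$, where $a'$ is formed like $a$ from fresh variables of law $\mu_0$. By symmetry and (14), $E(a-a')^2\le Ck^{-4/3}$. Except with probability $Ck^{-4/3}$ we have $\|w_{A_m}\|^2\ge1/2$, and then $I(q)\le C$ by (12). The squared Hellinger distance is convex and at most 2, so (11) gives

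$$E\int(\sqrt{q_m}-\sqrt{q_0})^2\le Ck^{-4/3}.$$

This squared distance is subadditive over products, and $y>4z\ge0$ implies $y\le4(\sqrt y-\sqrt z)^2$. The fourth condition therefore fails with probability at most $Ck^{-1/3}$. Altogether, $\Pr(G^c)\le\delta/2$ for $k\ge C_\delta$.

*Step 2: intermediate inputs.* Let $P$ set the first coordinate to zero. For $0\le n\le k$, define

$$\xi_n=x+P\Big(\sum_{m\le n}(\lambda_mr_m-x/k)+\sum_{m>n}\lambda_mr_m'\Big).$$

We claim that, for each fixed $\|c\|\le1$ and $f\in\mathcal H_L$,

$$E\|\xi_k-R^TRx\|^2\le C/k,\qquad E\max_n\big(c^T(\xi_n-x)\big)^2\le C/k, \tag{16}$$

$$E\big[\mathbf 1_G\min\{1,(f(\xi_0)-f(x))^2\}\big]\le C\varepsilon^2. \tag{17}$$

The first bound in (16) concerns only the first coordinate of $R^TRx-x$. This is a sum of $k$ centred i.i.d. terms of variance at most $C/k^2$.

For the second bound, each of the two sums in $c^T(\xi_n-x)$ has i.i.d. terms of second moment at most $C/k^2$, by (13) and Cauchy–Schwarz. The terms of the first sum are centred. Those of the second have mean

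$$k^{-1}(c^TPx)\,E[X^2\mathbf 1(X\text{ is marked})]=O(k^{-7/3}).$$

Doob's maximal inequality, applied forwards to the first sum and backwards to the centred second sum, gives the bound.

For (17), note that $t=(t_m)$ and $(r_m')$ are independent given $\mathcal B$. By the last condition in (15), the law of $(\mathcal B,r',t)$ restricted to $G$ is at most four times the law under which the $t_m$ are i.i.d. with density $q_0$, independently of $(\mathcal B,r')$. Under the latter law we condition on $t$ and apply Lemma 5, since $|\lambda_m|\le1$ on $G$. Averaging over $t$ with (13) gives (17).

*Step 3: replacing one row.* Let $\mathcal G$ be the sigma-field generated by $\mathcal B$ and $t$. It contains $G$. Write $\|\cdot\|_{\mathcal G}$ for the conditional $L^2$ norm. Given $\mathcal G$, the $2k$ vectors $r_m,r_m'$ are independent. The vector $r_m'$ has a product law $\nu_m$, and $r_m$ has the law $\nu_m$ conditioned on $w^Tr=t_m$.

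Fix $f\in\mathcal H_L$, and put

$$c=\nabla f(x),\qquad\tilde f(\xi)=f(\xi)-c^T\xi,\qquad\gamma_f^2=\max_nE\big[\|\nabla f(\xi_n)-c\|^2\,\big|\,\mathcal G\big].$$

Work on $G$. Hold fixed $\mathcal G$ and all the vectors except $r_m$ and $r_m'$, and define

$$g(r)=\tilde f\big(\xi_{m-1}-\lambda_mPr_m'+\lambda_mPr\big).$$

This is then a fixed function, and it ignores the first coordinate of $r$. It satisfies $g(r_m')=\tilde f(\xi_{m-1})$ and $g(r_m)=\tilde f(\xi_m+Px/k)$.

Under $\nu_m$, the non-constant coordinates of $\lambda_mPr$ are i.i.d. and bounded by $|\lambda_m|\theta\le1$. Computing $\mathcal E(g)$ under $\nu_m$, we get from (10) and Lemma 4(a) that

$$E[\mathcal E(g)\mid\mathcal G]\le C(\lambda_m^2\gamma_f^2+\lambda_m^4).$$

Now compare both $g(r_m')$ and $g(r_m)$ with $\int g\,d\nu_m$. For the first we use the Efron–Stein inequality. For the second we use Lemma 6 on the coordinates in $A_m$. Since $q_m\le C$ and $|\lambda_m|\le k^{-2/3}$ on $G$, this gives

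$$\|g(r_m)-g(r_m')\|_{\mathcal G}\le\frac{C|t_m|}{k\sqrt{q_m(t_m)}}\,(\gamma_f+k^{-2/3}).$$

As $\nabla f$ is Lipschitz, we also have $\|g(r_m)-\tilde f(\xi_m)\|_{\mathcal G}\le\gamma_f/k+C/k^2$. Summing over $m$ and using the third condition in (15), we obtain

$$\max_n\|\tilde f(\xi_n)-\tilde f(\xi_0)\|_{\mathcal G}\le C_\delta(\gamma_f+k^{-2/3})\qquad\text{on }G. \tag{18}$$

*Step 4: induction on depth.* Put $S_{-1}=0$ and, for $0\le l\le L$,

$$S_l=\sup_{f\in\mathcal H_l}E\Big[\mathbf 1_G\max_nE\big[\min\{1,(f(\xi_n)-f(x))^2\}\,\big|\,\mathcal G\big]\Big].$$

For $f\in\mathcal H_l$ we have $E[\mathbf 1_G\gamma_f^2]\le4L^2S_{l-1}$. This is trivial for $l=0$. For $l\ge1$ it follows from (7) at the point $x$, where the coefficients $a_i$ are deterministic. Now write

$$f(\xi_n)-f(x)=\big[\tilde f(\xi_n)-\tilde f(\xi_0)\big]+c^T(\xi_n-\xi_0)+\big[f(\xi_0)-f(x)\big].$$

The three terms are controlled by (18), (16) and (17) respectively. Thus $S_l\le C_\delta(S_{l-1}+\varepsilon^2)$, and so $S_L\le C_\delta\varepsilon^2$. Since $h$ is 1-Lipschitz, the first bound in (16) now gives

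$$E\big[\mathbf 1_G\min\{1,(h(R^TRx)-h(x))^2\}\big]\le C_\delta\varepsilon^2.$$

Markov's inequality and $\Pr(G^c)\le\delta/2$ complete the proof. ∎

### 3.5 The required target dimension

Theorems 2 and 7 together give our main result.

**Theorem 8.** *Let $X$ be symmetric, with unit variance, finite fourth moment and finite Fisher information. Fix $L\ge1$, $\eta\in(0,1]$ and $\delta\in(0,\delta_0]$, where $\delta_0$ is as in Theorem 2.*

*(a) We have $\sup_dk_L(d,\eta,\delta)<\infty$ if and only if (3) holds. In that case every $k\ge C_\delta\eta^{-2}$ satisfies (2).*

*(b) If $\Pr\{|X|>u\}=u^{-p+o(1)}$ as $u\to\infty$, with $4\le p<2L+2$, then as $d\to\infty$,*

$$k_L(d,\eta,\delta)=d^{\alpha(p)+o(1)},\qquad\alpha(p)=\frac{2L+2-p}{(2L+2)(p-1)}.$$

*Proof.* (a) Sufficiency is Theorem 7. Conversely, suppose $k_L\le k_0$ for all $d$. Then (5) gives $\Pr\{|X|>C_\eta k_0d^{1/(2L+2)}\}\le C_\eta/d$ for every integer $d\ge1$, which implies (3).

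(b) Fix a small $s>0$. Theorem 7, with the exponent $p'=\max\{4,p-s\}$, gives $k_L=O(d^{\alpha(p')})$. In the other direction, $\Pr\{|X|>u\}$ is at least a positive constant times $u^{-p-s}$ for $u\ge1$. Substituting this into (5) bounds $k_L$ below by a positive constant times $d^{\alpha(p+s)}$. Let $s\to0$. ∎

## 4 Consequences

The same threshold governs the concentration of the networks themselves, and here no density is needed.

**Theorem 9.** *Let $X$ be symmetric, with unit variance and finite fourth moment, and let $X_1,X_2,\dots$ be independent copies. For $L\ge1$,*

$$\sup_d\ \sup_{h\in\mathcal H_L}\mathrm{Var}\,h(X_1,\dots,X_d)<\infty$$

*if and only if (3) holds.*

*Proof.* Sufficiency is Lemma 5(a) with $k=1$, $\lambda_1=1$, $x=0$ and $P$ the identity.

Conversely, suppose the supremum is $V<\infty$. Every $h(X_1,\dots,X_d)$ has mean zero, so its absolute value exceeds $\eta=\sqrt{V/\delta_0}$ with probability at most $\delta_0$. The proof of Theorem 2 now applies with $k=1$ and with $X_{1d}$ replaced by the constant 1, so that $\xi_j=X_{1j}$ at every leaf. It gives (5) with $k=1$ for every $d$, and hence (3). ∎

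**Remarks**

1. Standardised Student variables with $\nu>4$ degrees of freedom meet the assumptions of Theorem 8. They allow a bounded target dimension exactly when $\nu\ge2L+2$, although the moment of order $2L+2$ is infinite at equality. The table gives the order of $k_L$ in some small cases.

   | | $L=1$ | $L=2$ | $L=3$ |
   |---|---|---|---|
   | $\nu=5$ | $O(1)$ | $d^{1/24+o(1)}$ | $d^{3/32+o(1)}$ |
   | $\nu=6$ | $O(1)$ | $O(1)$ | $d^{1/20+o(1)}$ |
   | $\nu=8$ | $O(1)$ | $O(1)$ | $O(1)$ |

2. With only four moments and finite Fisher information, Theorem 7 gives $k_L=O(d^{(L-1)/(3L+3)})$, compared with $O(d)$ from the Frobenius bound. Theorem 1 has its own advantages: it holds in expectation, and needs neither a smooth odd activation nor a density.

3. Consider an $L_\ell$-Lipschitz loss with values in $[0,\bar\ell]$, and any data distribution with inputs in the unit ball. By Fubini's theorem, (2) implies that the generalisation errors of $h$ and $x\mapsto h(R^TRx)$ differ by at most $L_\ell\eta+\bar\ell\delta$ on average over $R$. This bounds the cost of compression. It does not address estimation from a finite sample.

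4. Theorem 2 concerns the back-projected network, which is the object studied in [4, 6]. It does not rule out a better predictor obtained by retraining on $Rx$.

5. The Fisher information condition is used only for the upper bounds in Theorems 7 and 8. It holds for Gaussian, Laplace and Student entries, and for any law convolved with a Gaussian. It excludes discrete laws, for which we have not proved these upper bounds. We have not optimised the dependence of the constants on $L$ or $\delta$.

## 5 Conclusions

We determined which random projections preserve the outputs of the spectrally bounded networks (1) at a target dimension independent of the widths and the input dimension. Among symmetric laws with four moments and finite Fisher information, each hidden layer raises the necessary and sufficient tail index by two. The four moments assumed in [4] are therefore enough for one hidden layer, but not in general for two. For power-law tails below the threshold, the required dimension grows with an explicit exponent, which is attained by a network that detects a single large entry of the projection.

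## References

1. Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press (2013), Theorem 3.1.
2. Feng, S.: Variance bounds in product measures without exponential tails. arXiv:2601.15450 (2026).
3. Kabán, A., Reeve, H.: Structure discovery in PAC-learning by random projections. *Machine Learning* (2024). doi:10.1007/s10994-024-06531-0.
4. Kabán, A., Thummanusarn, Y.: Tighter guarantees for the compressive multi-layer perceptron. In: *Theory and Practice of Natural Computing* (2018).
5. Bobkov, S.G., Chistyakov, G.P., Götze, F.: Fisher information and the central limit theorem. *Probability Theory and Related Fields* 159, 1–59 (2014).
6. Skubalska-Rafajłowicz, E.: Neural networks with sigmoidal activation functions: dimension reduction using normal random projection. *Nonlinear Analysis* 71, e1255–e1263 (2009).
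7. Stam, A.J.: Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112 (1959). See [5] for general densities.
8. Vardi, G., Shamir, O., Srebro, N.: The sample complexity of one-hidden-layer neural networks. In: *NeurIPS* (2022). arXiv:2202.06233.
9. Wang, H.-Y., Wang, M., Ziyin, L.: Width-independent compressibility of deep neural networks. arXiv:2608.21752 (2026).
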